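# When Does Sparse Bayesian Learning Attain the Cramér-Rao Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the Marginalized Cramér-Rao Bound (MCRB) of Prasad and Murthy on the estimation of a Student-$t$ compressible vector can be attained, and whether Sparse Bayesian Learning (SBL) attains it. For arbitrary measurement matrices and noise levels, we show that the bound is asymptotically attainable if and only if an explicit average leverage tends to zero. For underdetermined $N\times L$ Gaussian or Bernoulli matrices, we prove that the Expectation-Maximization (EM) algorithm with the matched hyperprior attains the bound, in probability, whenever any estimator does, provided $L-N\to\infty$. We also obtain its exact error under every other Inverse Gamma hyperprior. Evidence maximization without a hyperprior, the usual form of SBL, misses the bound by an unbounded factor. For Gaussian matrices at high signal to noise ratio, as $\varepsilon=1-N/L\to0$, the MCRB per coefficient is of order $\varepsilon$, while the squared error of the global evidence maximizer is asymptotic to $3\pi\,(f(0)\varepsilon/4\lambda^2)^{2/3}$. Here $f$ is the prior density and $\lambda$ is the mean prior precision.

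## I. Introduction

Sparse Bayesian Learning [2], [3] recovers a vector by giving each coefficient its own Gaussian variance and learning these variances from the data. An Inverse Gamma (IG) hyperprior on the variances makes the coefficients Student-$t$ distributed, which is a standard model for compressible signals [4]. Prasad and Murthy [1] asked whether SBL estimators have optimal Mean Square Error (MSE) under this model, and how much room there is for improvement. They derived several Cramér-Rao type bounds. In simulations, they found that the EM algorithm meets the tightest one, the MCRB, when the Signal to Noise Ratio (SNR) is high and the matrix is nearly square.

Later theory covers orthogonal designs [5] and support recovery from many measurement vectors [6]. Closest to the present work, Xiao and Slock [7] derive large-system relations for stationary points of the evidence. They assume bounded signals and regularity of the selected stationary branch, and they do not identify the global maximizer. The minimum MSE is known for Gaussian matrices of fixed aspect ratio under stronger moment assumptions than ours [8], but that formula does not describe SBL. To our knowledge, the efficiency observed in [1] has been neither proved nor disproved. We show that it holds with the matched hyperprior and fails for pure evidence maximization.

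We work with the single measurement vector model
$$y=\Phi x+n,\qquad \Phi\in\mathbb R^{N\times L},\qquad n\sim\mathcal N(0,\sigma^2I), \tag{1}$$
where $\sigma>0$ is known and $\Phi,x,n$ are independent. Unless stated otherwise, the $x_i$ are i.i.d. with density $f(u)\propto(1+\lambda u^2/\nu)^{-(\nu+1)/2}$. This is the marginal of a centered Gaussian whose variance is $\mathcal{IG}(\nu/2,\nu/2\lambda)$. Our contributions are as follows:

- For every $\Phi$, every $\sigma$ and every $\nu>2$, we bound the relative gap between the minimum MSE and the MCRB above and below by powers of one computable quantity (Theorem 1).
- We find the exact error of EM under any IG hyperprior, uniformly over large iteration counts (Theorem 2). With the matched hyperprior, this proves the behavior reported in [1], including for the Bernoulli matrices and the values of $\nu$ used there.
- We find the exact error of the global evidence maximizer. It is proportional to the two-thirds power of the MCRB per coefficient (Theorem 3).

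The proofs use several known ideas. The duality between underdetermined systems and regression appears in [9], [10]. Leverage conditions and one-step estimators come from robust regression [11], [12]. The use of concavity to place the minima of the SBL cost at basic solutions is from [3]. Slow rates for nonsmooth M-estimators were established in fixed dimension in [13], [14], and, for the maximum score estimator in growing dimension, in [15]. Gaussian landscapes of the kind that arises in Theorem 3 were studied by the replica method in [16]. We evaluate ours with the theorem of Chen and Sen [17].

The remainder of the paper is arranged as follows. Sec. II defines the bound and the estimators. Sec. III characterizes attainability. Secs. IV and V treat SBL with and without a hyperprior. Sec. VI discusses the results and Sec. VII concludes. The proofs are in the Appendix.

**Notation:** Scalar functions act entrywise on vectors. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|h\|_K^2=h^TKh$, and $\Phi^+$ is the pseudoinverse. The principal submatrix of $P$ on the index set $S$ is $P_{SS}$. Positive constants $c,C$ may depend on the prior and on other fixed parameters, but not on $N,L,\Phi,\sigma$. The abbreviation w.h.p. means with probability tending to one.

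## II. Preliminaries

The score of the prior and its Fisher information are
$$\psi(u)=-\frac{f'(u)}{f(u)}=\frac{(\nu+1)u}{u^2+\nu/\lambda},\qquad J=\mathbb E\psi(x_1)^2=\mathbb E\psi'(x_1)=\frac{\lambda(\nu+1)}{\nu+3}.$$
Put $A=\Phi^T\Phi/\sigma^2$, $z=\Phi^Tn/\sigma^2\sim\mathcal N(0,A)$ and $M=A+JI$. For fixed $\Phi$, Theorem 2 of [1] gives
$$\mathrm{MMSE}:=\inf_{\hat x}\mathbb E\|\hat x(y)-x\|^2\ \ge\ \mathrm{MCRB}:=\operatorname{tr}M^{-1}.$$
We define the *leverages* $p_i$ and the *average leverage* $\ell$ by
$$P=JM^{-1},\qquad p_i=P_{ii}\in(0,1],\qquad \ell=\frac{\sum_ip_i^2}{\sum_ip_i}. \tag{2}$$
Thus $\mathrm{MCRB}=\operatorname{tr}P/J$.

For hyperparameters $\gamma\in[0,\infty)^L$, let $\Upsilon=\operatorname{diag}(\gamma)$ and $\Sigma_y=\sigma^2I+\Phi\Upsilon\Phi^T$. The SBL estimate and the negative log evidence (up to a constant) are
$$\hat x(\gamma)=\Upsilon\Phi^T\Sigma_y^{-1}y,\qquad \mathcal C(\gamma)=\tfrac12\left(\log\det\Sigma_y+y^T\Sigma_y^{-1}y\right). \tag{3}$$
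The EM algorithm of [2] starts from $\gamma_i^{(0)}=\gamma_0>0$. With $W_t=\operatorname{diag}(\gamma^{(t)})^{-1}$, it iterates
$$S_t=(A+W_t)^{-1},\qquad \hat x_t=\frac{S_t\Phi^Ty}{\sigma^2},\qquad \gamma_i^{(t+1)}=\frac{\hat x_{t,i}^2+(S_t)_{ii}+\beta}{\alpha}. \tag{4}$$
A hyperprior $\mathcal{IG}(a,b)$ gives $\alpha=2a+1$ and $\beta=2b$. We call $(\alpha,\beta)=(\nu+1,\nu/\lambda)$ the *matched* choice. The *flat* choice $(\alpha,\beta)=(1,0)$ seeks a minimizer of $\mathcal C$.

When $\nu>2$, we fix $\delta\in(0,1]$ with $2+2\delta<\nu$. The following observation is used in the next two sections.

**Lemma 1.** *Let $\nu>2$ and $m>0$. Let $\phi$ be odd with $|\phi(u)|\le C|u|$. Let $\chi$ be odd, with bounded first and second derivatives and $\mathbb E\chi'(x_1)=0$. Then $h=(A+mI)^{-1}(z-\phi(x))$ satisfies*
$$\mathbb E\|h\|^2\le C\operatorname{tr}P,\qquad \mathbb E\big\|P^{1/2}\big(\chi(x+h)-\chi(x)\big)\big\|^2\le C\ell^{\delta}\operatorname{tr}P.$$

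*Proof:* See Appendix A.

## III. Attainability of the MCRB

### A. Arbitrary Measurement Matrices

**Theorem 1.** *Let $\nu>2$. For all $N$, $L$, $\Phi$ and $\sigma$,*
$$c\,\ell^2\ \le\ \frac{\mathrm{MMSE}}{\mathrm{MCRB}}-1\ \le\ C\,\ell^{\delta}.$$
*In particular, the MCRB is asymptotically attainable along a sequence of problems if and only if $\ell\to0$. The upper bound is achieved by*
$$\hat x=\tilde x+P\big(\tilde x-\psi(\tilde x)/J\big),\qquad \tilde x=M^{-1}\Phi^Ty/\sigma^2. \tag{5}$$

*Proof:* See Appendix B.

The criterion uses only the diagonal of the bound $M^{-1}$. It can therefore be checked offline, at the same cost as the bound itself.

### B. Random Measurement Matrices

We call a sequence $(\Phi,\sigma)$, indexed by $L\to\infty$, *delocalized* if
$$\lim_{a\downarrow0}\ \limsup_{L\to\infty}\ \max_{|S|\le aL}\|P_{SS}\|=0. \tag{6}$$
This implies $\max_ip_i\to0$, and hence $\ell\to0$ and $\operatorname{tr}P=o(L)$.

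**Proposition 1.** *Let $N\le L$, and let the entries of $\sqrt L\,\Phi$ be i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. Almost surely, the following are equivalent: (i) $\ell\to0$; (ii) $N/L\to1$ and $\sigma\to0$; (iii) the sequence is delocalized.*

*Proof:* See Appendix C.

For these matrices, the regime singled out by the simulations in [1] is thus the only one in which any estimator can attain the MCRB.

## IV. SBL with an Inverse Gamma Hyperprior

For fixed $\alpha,\beta>0$, put $w(u)=\alpha/(u^2+\beta)$, $g(u)=uw(u)$ and
$$m_0=\mathbb Ew(x_1),\qquad m_1=\mathbb Eg'(x_1),\qquad m_2=\mathbb Eg(x_1)^2.$$
Since $m_1=\mathbb E[g(x_1)\psi(x_1)]$ and $m_0-m_1=-\mathbb E[x_1w'(x_1)]$, we have $0<m_1<m_0$. Define
$$h^*=(A+m_1I)^{-1}(z-g(x)),\qquad \mathcal E=\mathbb E\|h^*\|^2=\operatorname{tr}\big[(A+m_1I)^{-2}(A+m_2I)\big].$$

**Theorem 2.** *Let $\nu>2$ and $\alpha,\beta,\gamma_0>0$, and let $(\Phi,\sigma)$ be delocalized. Fix $\varrho\in(1-m_1/m_0,1)$. There are random variables $U_L=O_P(1)$ and $U_L'=o_P(1)$ such that, w.h.p., the iterates (4) satisfy*
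$$\|\hat x_t-x-h^*\|\le(U_L\varrho^t+U_L')\sqrt{\mathrm{MCRB}}\qquad\text{for all }t\ge0. \tag{7}$$
*If also $\operatorname{tr}P\to\infty$, then for every sequence $t_L\to\infty$,*
$$\sup_{t\ge t_L}\left|\frac{\|\hat x_t-x\|^2}{\mathcal E}-1\right|\to0\quad\text{in probability}. \tag{8}$$

*Proof:* See Appendix D.

Because (8) is uniform in $t$, it applies to every limit point of EM. No assumption on the local optima of the objective is needed.

For the matched choice, $g=\psi$ and $m_1=m_2=J$, so $\mathcal E=\mathrm{MCRB}$. Since $\operatorname{tr}P\ge L-N$, Proposition 1 gives the following.

**Corollary 1.** *Let $\nu>2$, and take the matrices of Proposition 1 with $L-N\to\infty$. If $N/L\to1$ and $\sigma\to0$, at any relative rate, then matched EM satisfies $\|\hat x_{t_L}-x\|^2/\mathrm{MCRB}\to1$ in probability for every $t_L\to\infty$. Otherwise, no estimator has MSE equal to $(1+o(1))\,\mathrm{MCRB}$.*

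In the matched case $m_0=\lambda$, so the convergence factor is $1-J/\lambda=2/(\nu+3)$. The numbers $\lambda$ and $J$ are the prior terms in the Bayesian and marginalized bounds of [1]. The gap between those two bounds therefore governs the speed of EM, an instance of the missing information principle [18].

## V. SBL with a Flat Hyperprior

### A. The Two-Thirds Law

In this section, the $x_i$ may be i.i.d. from any Gaussian scale mixture whose random variance $\bar\gamma$ satisfies
$$\lambda:=\mathbb E[1/\bar\gamma]<\infty,\qquad \mathbb E\log(1+\bar\gamma)<\infty. \tag{9}$$
The density $f$ is then continuous and bounded by $f(0)$. The Student-$t$ prior satisfies (9) for every $\nu>0$, with the same $\lambda$ as before. Write $d=L-N$ and $\varepsilon=d/L$.

**Theorem 3.** *Let $\Phi$ have i.i.d. $\mathcal N(0,1/L)$ entries. Suppose that $d\to\infty$, $\varepsilon\to0$ and $0<\sigma\le\varepsilon^2$. Let $\hat\gamma$ be a global minimizer of $\mathcal C$ or, more generally, satisfy $\mathcal C(\hat\gamma)\le\inf\mathcal C+o_P(L\varepsilon^{2/3})$. Then*
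$$\frac{\|\hat x(\hat\gamma)-x\|^2}{L\,\varepsilon^{2/3}}\ \to\ 3\pi\left(\frac{f(0)}{4\lambda^2}\right)^{2/3}\quad\text{in probability}. \tag{10}$$

The inverse Wishart mean gives
$$\mathbb E\|\Phi^+n\|^2=\sigma^2\,\mathbb E\operatorname{tr}(\Phi\Phi^T)^{-1}=\frac{\sigma^2LN}{d-1}\le2L\varepsilon^3. \tag{11}$$
For the Student-$t$ prior, it follows that $\mathrm{MCRB}=(1+o_P(1))L\varepsilon/J$. Evidence maximization therefore exceeds the bound by a factor of order $\varepsilon^{-1/3}$, and by Fatou's lemma its MSE does so as well. When $\nu>2$, it is eventually worse than $\Phi^+y$, whose MSE is asymptotic to $L\varepsilon\,\mathbb Ex_1^2$.

### B. Reduction to a Logarithmic Loss

The kernel of $\Phi$ is uniformly distributed. We may therefore write it as the range of a matrix $V\in\mathbb R^{L\times d}$ with i.i.d. $\mathcal N(0,1)$ entries and rows $v_i^T$, with $(\Phi,V)$ independent of $(x,n)$. Set
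$$b=\varepsilon^{1/3},\qquad s=\varepsilon^{3/4},\qquad \rho(u)=\tfrac12\log(u^2+s^2),$$
$$H(\theta)=\sum_{i=1}^L\big[\rho(x_i+v_i^T\theta)-\rho(x_i)\big],\qquad\theta\in\mathbb R^d.$$

**Proposition 2.** *Under the assumptions of Theorem 3, there is a random vector $\hat\theta$ such that $\|\hat x(\hat\gamma)-x-V\hat\theta\|=o_P(\sqrt L\,b)$ and*
$$H(\hat\theta)\le\inf H+o_P(Lb^2). \tag{12}$$

*Proof:* See Appendix E.

**Proposition 3.** *Under the same assumptions, every $\hat\theta$ satisfying (12) has $\|\hat\theta\|^2/b^2\to3\pi(f(0)/4\lambda^2)^{2/3}$ in probability.*

*Proof:* See Appendix F.

All singular values of $V/\sqrt L$ tend to one in probability, so these two propositions prove Theorem 3.

The exponent has a simple explanation. At radius $r$, the mean of $H$ is about $L\lambda r^2/2$. The logarithmic singularity, which is what makes SBL promote sparsity, produces Brownian fluctuations whose minimum at that radius is of order $-L\sqrt{\varepsilon r}$. The two terms balance at $r\asymp\varepsilon^{1/3}$.

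## VI. Discussion

Table I evaluates the asymptotic formulas in the regime of Theorem 3. Its entries are computed from the theorems and are not simulation results.

**Table I.** Asymptotic ratio of the squared error to the MCRB.

| Estimator | $\nu=2.01$ | $\nu=3$ | $\nu=4$ |
|---|---|---|---|
| Matched EM, or the estimator (5) | $1$ | $1$ | $1$ |
| Pseudoinverse (in expectation) | $120.8$ | $2$ | $1.43$ |
| Global evidence maximizer | $1.12\,\varepsilon^{-1/3}$ | $1.28\,\varepsilon^{-1/3}$ | $1.39\,\varepsilon^{-1/3}$ |

Theorem 2 connects the first and last rows. In this regime, $\mathcal E/\mathrm{MCRB}\to Jm_2/m_1^2$. This ratio does not depend on $\alpha$. It equals one exactly when $\beta=\nu/\lambda$, by the Cauchy-Schwarz inequality, and it grows like $\beta^{-1/2}$ as $\beta\to0$. Any fixed $\beta>0$ thus gives the optimal order, whereas a nearly non-informative hyperprior carries a large penalty.

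Three limits of scope should be noted. The limits (8) and (10) hold in probability, while Theorem 1 concerns expectations. Theorem 3 requires Gaussian matrices and $\sigma\le\varepsilon^2$. It also concerns near-global maximizers of the evidence, so it does not describe other stationary points at which flat EM may stop.

## VII. Conclusion

In this work, we characterized the problems for which the MCRB is attainable. We showed that, for underdetermined sub-Gaussian matrices, EM with the matched hyperprior attains it whenever this is possible. Global evidence maximization obeys a two-thirds power law and is infinitely inefficient in the limit. For compressible vectors, the hyperprior thus determines the order of the error of SBL.

## Appendix

We use standard concentration, contraction, chaining and Vapnik-Chervonenkis (VC) inequalities as found in [19], [20].

### A. Proof of Lemma 1

Let $R=(A+mI)^{-1}$, so that $R^2\preceq CP$ and $RAR\preceq CP$. The variable $h_i$ is a Gaussian of variance $(RAR)_{ii}$ plus the independent centered sum $-\sum_jR_{ij}\phi(x_j)$. The Marcinkiewicz-Zygmund inequality gives
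$$\mathbb Eh_i^2\le Cp_i,\qquad \mathbb E|h_i|^{2+2\delta}\le Cp_i^{1+\delta}.$$

Write $\chi(x_i+h_i)-\chi(x_i)=D_ih_i+r_i$ with $D_i=\chi'(x_i)$. Then $r_i^2\le C\min(h_i^2,h_i^4)\le C|h_i|^{2+2\delta}$. Since $P\preceq I$, Jensen's inequality yields
$$\mathbb E\|P^{1/2}r\|^2\le C\sum_ip_i^{1+\delta}\le C\ell^\delta\operatorname{tr}P.$$

For $i\ne j$, expand $h_ih_j$ in $\mathbb E[D_iD_jh_ih_j]$. Since $D_i$ and $D_j$ are centered, only the terms containing $\phi(x_i)\phi(x_j)$ can contribute. These also vanish, because $\chi'\phi$ is odd. Therefore
$$\sum_{i,j}P_{ij}\mathbb E[D_iD_jh_ih_j]=\sum_ip_i\mathbb E[D_i^2h_i^2]\le C\ell\operatorname{tr}P.$$
Since $\ell\le\ell^\delta$, the lemma follows. ∎

### B. Proof of Theorem 1

Let $p(x,y)$ be the joint density, and put
$$T=M^{-1}\nabla_x\log p(x,y)=M^{-1}(z-\psi(x)).$$
Then $\mathbb ETT^T=M^{-1}$. For any estimator with finite MSE, integration by parts in $x$ at fixed $y$ gives $\mathbb E[(\hat x_i-x_i)T_i]=(M^{-1})_{ii}$. Here and below the boundary terms vanish, because the functions involved grow at most linearly in $x$ and $\nu>2$. With $e=\hat x-x-T$, we obtain
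$$\mathbb E\|\hat x-x\|^2-\mathrm{MCRB}=\mathbb E\|e\|^2. \tag{13}$$
Put $\chi(u)=u-\psi(u)/J$, which satisfies the hypotheses of Lemma 1. Since $\Phi^Ty/\sigma^2=Ax+z$, we have $x+T=\tilde x+P\chi(x)$. Hence
$$e=\hat x(y)-\tilde x(y)-P\chi(x).$$

*Upper bound.* For the estimator (5), $e=P(\chi(\tilde x)-\chi(x))$, where $\tilde x-x=M^{-1}(z-Jx)$. Lemma 1 and $P^2\preceq P$ give $\mathbb E\|e\|^2\le C\ell^\delta\operatorname{tr}P$.

*Lower bound.* Define
$$Q_i=\frac1{p(x,y)}\sum_jP_{ij}\frac{\partial}{\partial x_j}\big[\chi'(x_i)p(x,y)\big]=p_i\chi''(x_i)+J\chi'(x_i)T_i.$$
Then $\mathbb EQ_i^2\le Cp_i$. For every estimator with finite MSE, integration by parts gives
$$\mathbb E[e_iQ_i]=\sum_jP_{ij}^2\,\mathbb E[\chi'(x_i)\chi'(x_j)]=p_i^2\,\mathbb E\chi'(x_1)^2.$$
The last expectation is positive because $\psi$ is not linear. By the Cauchy-Schwarz inequality, $\mathbb Ee_i^2\ge cp_i^3$. Finally, $\sum_ip_i^3\ge\ell^2\sum_ip_i$ by Jensen's inequality. Substituting in (13) completes the proof. ∎

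### C. Proof of Proposition 1

We have already noted that (iii) implies (i). The Cauchy-Schwarz inequality, the dimension of $\ker\Phi$ and Jensen's inequality give
$$\ell\ge\frac{\operatorname{tr}P}L\ge\max\left\{1-\frac NL,\ \Big(1+\frac{\operatorname{tr}\Phi^T\Phi}{JL\sigma^2}\Big)^{-1}\right\}.$$
Almost surely $\operatorname{tr}\Phi^T\Phi\le2L$ for large $L$, so (i) implies (ii).

Assume (ii), and fix $t\in(0,1)$. For large $L$ we have $J\sigma^2\le t$, and hence $P\preceq(I+\Phi^T\Phi/t)^{-1}$. Let $\Phi_S$ consist of the columns in $S$. The Schur complement formula gives
$$P_{SS}\preceq(I+\Phi_S^TR_S\Phi_S)^{-1},\qquad R_S=(tI+\Phi_{S^c}\Phi_{S^c}^T)^{-1}.$$
By the Marchenko-Pastur law, almost surely,
$$\frac{\operatorname{tr}R_S}L\ge\frac{\operatorname{tr}(tI+\Phi\Phi^T)^{-1}}L\to k(t):=\frac{\sqrt{t^2+4t}-t}{2t}.$$

For a fixed unit vector $u$, the coordinates of $\sqrt L\,\Phi_Su$ are independent, standardized and uniformly sub-Gaussian. They are independent of $R_S$, and $\|R_S\|\le1/t$. The Hanson-Wright inequality gives
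$$\Pr\big(|u^T\Phi_S^TR_S\Phi_Su-\operatorname{tr}R_S/L|>1\big)\le2e^{-ct^2L}.$$
Take a union bound over all $S$ of size $\lfloor aL\rfloor$ and over a $1/4$-net of the unit sphere. There are at most $(9e/a)^{aL}$ events, so the failure probabilities are summable in $L$ when $a=a(t)$ is small.

Almost surely, for large $L$, we obtain $\Phi_S^TR_S\Phi_S\succeq(k(t)-3)I$ for all these $S$. Smaller sets give principal submatrices. Since $k(t)\to\infty$ as $t\to0$, (6) follows. ∎

### D. Proof of Theorem 2

We first show that diagonal matrices can be replaced by their averages, even when they depend on the data.

**Lemma 2.** *Assume (6). Let $F$ be a bounded function and let $\eta,C_0>0$. There is $a>0$ such that, w.h.p., every diagonal matrix $D$ with $\|D\|\le C_0$ and $\sum_i|D_{ii}-F(x_i)|\le aL$ satisfies*
$$\big\|P^{1/2}\big(D-\mathbb EF(x_1)\,I\big)P^{1/2}\big\|\le\eta.$$

*Proof:* Let $\mathcal K=\{P^{1/2}u:\|u\|\le1\}$ and fix $\eta'>0$. By (6), there is $a_0>0$ such that, for large $L$, $\|h_S\|^2\le\eta'$ for all $h\in\mathcal K$ and $|S|\le a_0L$.

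Every $h\in\mathcal K$ has $\|h\|\le1$, so at most $a_0L$ of its coordinates satisfy $h_i^2>1/(a_0L)$. Replacing $h_i^2$ by $\min(h_i^2,1/(a_0L))$ therefore changes $\sum_i(F(x_i)-\mathbb EF(x_1))h_i^2$ by at most $2\|F\|_\infty\eta'$.

The truncated square vanishes at zero and has Lipschitz constant $2/\sqrt{a_0L}$. By symmetrization and contraction, the expected supremum over $\mathcal K$ of the absolute truncated sum is at most $C\sqrt{\operatorname{tr}P/(a_0L)}$, which tends to zero.

Now take $a=a_0\eta'$. At most $a_0L$ indices have $|D_{ii}-F(x_i)|>\eta'$. Hence $\sum_i|D_{ii}-F(x_i)|h_i^2\le(1+C_0+\|F\|_\infty)\eta'$ on $\mathcal K$. Choosing $\eta'$ small proves the lemma. ∎

*The error recursion.* Put $K=A+m_0I$, $x^*=x+h^*$ and $\Delta_t=\hat x_t-x^*$. The matrices $K^{-1}$ and $P$ commute and are comparable up to constants. By the mean value theorem, $g(\hat x_t)-g(x^*)=D_t\Delta_t$, where $D_t$ is diagonal and its entries are intermediate values of $g'$. Since $\Phi^Ty/\sigma^2=Ax^*+m_1h^*+g(x)$, the update (4) gives
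$$(A+W_{t+1})\Delta_{t+1}=(W_{t+1}-D_t)\Delta_t+r+r_t, \tag{14}$$
where
$$r=m_1h^*+g(x)-g(x^*),\qquad r_t=g(\hat x_t)-W_{t+1}\hat x_t.$$
Because $\beta>0$, we have $|r_{t,i}|\le C(S_t)_{ii}$. Lemma 1, with $\phi=g$ and $\chi(u)=m_1u-g(u)$, shows that
$$R_L:=\|K^{-1/2}r\|+\Big(\sum_ip_i^2\Big)^{1/2}=o_P(\sqrt{\operatorname{tr}P}).$$

*The initial error.* With $w_0=1/\gamma_0$,
$$\Delta_0=(m_1-w_0)(A+w_0I)^{-1}(A+m_1I)^{-1}z-w_0(A+w_0I)^{-1}x+(A+m_1I)^{-1}g(x).$$
Each term has expected squared $K$-norm at most $C\operatorname{tr}P$. Thus $\|\Delta_0\|_K$, like $\|h^*\|$, is $O_P(\sqrt{\operatorname{tr}P})=o_P(\sqrt L)$.

*The induction.* Let $c_0=\min(1/2,w_0/m_0)$. Choose $\eta\le1/2$ such that $(1-m_1/m_0+2\eta)/(1-\eta)\le\varrho$. We claim that, for a suitable constant $C_1$, w.h.p. all $t$ satisfy
$$A+W_t\succeq c_0K,\qquad \|\Delta_t\|_K\le\varrho^t\|\Delta_0\|_K+C_1R_L. \tag{15}$$
This holds at $t=0$. If it holds at $t$, then $(S_t)_{ii}\le Cp_i$. The matrices $W_{t+1}$ and $D_t$ are bounded, and
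$$\sum_i\Big(|(W_{t+1})_{ii}-w(x_i)|+|(D_t)_{ii}-g'(x_i)|\Big)\le C\sqrt L\big(\|h^*\|+\|\Delta_0\|_K+C_1R_L\big)+C\operatorname{tr}P.$$
The right side is $o_P(L)$ and does not involve $t$. Apply Lemma 2 with $F=w$ and with $F=g'$. On a single event whose probability tends to one, we get
$$A+W_{t+1}\succeq(1-\eta)K,\qquad \|K^{-1/2}(W_{t+1}-D_t)K^{-1/2}\|\le1-\frac{m_1}{m_0}+2\eta.$$
Now (14) yields $\|\Delta_{t+1}\|_K\le\varrho\|\Delta_t\|_K+C_2R_L$, where $C_2$ does not depend on $C_1$. Taking $C_1=C_2/(1-\varrho)$ proves (15). Since $K\succeq m_0I$, (7) follows.

Finally, $\|h^*\|^2$ is a quadratic form in the independent variables $n_j/\sigma$ and $g(x_i)$, which have bounded fourth moments. Its variance is therefore at most $C\operatorname{tr}[\operatorname{Cov}(h^*)^2]\le C\mathcal E$. Since $\mathcal E\asymp\operatorname{tr}P\to\infty$, we have $\|h^*\|^2/\mathcal E\to1$ in probability. Together with (7), this proves (8). ∎

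### E. Proof of Proposition 2

Put $\Lambda=\log(1/\varepsilon)$, and note that $Ls\Lambda+d\Lambda^2=o(Lb^2)$. Let $\varsigma$ be the smallest singular value of $\Phi$. By [21],
$$\Pr\big(\sqrt L\,\varsigma\le t(\sqrt L-\sqrt{N-1})\big)\le(Ct)^{d+1}+e^{-cL}.$$
Hence, w.h.p., $\varsigma\ge c\varepsilon$. Also $\|\Phi\|\le3$ and $\|V\|\le2\sqrt L$ w.h.p. With $\tau=\sqrt2\,\sigma/\varsigma$ and $\tau_0=\sigma/\|\Phi\|$, it follows that
$$\tau\le C\varepsilon,\qquad 2\log(\tau/\tau_0)\le3\Lambda,\qquad \tau_0^2\Phi\Phi^T\preceq\sigma^2I\preceq\tau^2\Phi\Phi^T. \tag{16}$$

The solutions of $\Phi u=y$ are $u(\theta)=x+\Phi^+n+V\theta$. Since $\rho$ is $1/(2s)$-Lipschitz, (11) gives, uniformly in $\theta$,
$$\sum_i\rho(u_i(\theta))=\sum_i\rho(x_i)+H(\theta)+O_P(Ls). \tag{17}$$

*Step 1: the determinant.* Let $V_S$ consist of the rows of $V$ in $S$. The Cauchy-Binet formula and Jacobi's identity for complementary minors give
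$$\det(\Phi\operatorname{diag}(c)\Phi^T)=\det(\Phi\Phi^T)\sum_{|S|=d}\pi_S\prod_{i\notin S}c_i,\qquad \pi_S=\frac{\det(V_S)^2}{\det(V^TV)}, \tag{18}$$
where $\sum_S\pi_S=1$.

The variable $\det(V_S)^2$ is a product of independent chi-square variables with $1,\dots,d$ degrees of freedom. Hence $\mathbb E|\det V_S|^{-1/2}\le C^d(d!)^{-1/4}$, and Markov's inequality gives
$$\Pr\big(\det(V_S)^2\le d!\,\varepsilon^{5d}\big)\le(C\varepsilon^{5/4})^d.$$
There are at most $(e/\varepsilon)^d$ sets $S$, and $\det(V^TV)\le(4L)^d$. Thus, w.h.p.,
$$\min_S\pi_S\ge\varepsilon^{7d}. \tag{19}$$

*Step 2: small coordinates.* Put $k(u)=\rho(u)-\log|u|$, so that $k(u)\ge\frac14\min(1,s^2/u^2)$. Let $B(\theta)$ index the $N$ largest values of $|u_i(\theta)|$. We claim that, w.h.p.,
$$\sup_\theta\sum_{i\in B(\theta)}k(u_i(\theta))\le C(Ls+d\Lambda). \tag{20}$$

The function $e^{-k(u)}=|u|/\sqrt{u^2+s^2}$ is concave in $|u|$. The $N$th root of the $N$th elementary symmetric polynomial is concave and nondecreasing on the nonnegative orthant [22]. Therefore
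$$G(\theta)=\Big(\sum_{|B|=N}\ \prod_{i\in B}e^{-k(u_i(\theta))}\Big)^{1/N}$$
is concave and nonnegative on each closed cell of the arrangement of hyperplanes $\{u_i(\theta)=0\}$. The cells contain no lines, so $G$ attains its minimum at a vertex. Almost surely, each vertex is the unique solution $\theta_S$ of $u_S(\theta)=0$ for some $|S|=d$.

Given $\Phi,V,n,x_S$, the variables $u_i(\theta_S)$, $i\notin S$, are independent, with densities bounded by $f(0)$. The conditional mean of $e^{k(u_i(\theta_S))/2}$ is therefore at most
$$1+f(0)\int\big[(1+s^2/u^2)^{1/4}-1\big]du\le1+Cs.$$
By Markov's inequality and a union bound, w.h.p. $\sum_{i\notin S}k(u_i(\theta_S))\le2CLs+4d\Lambda$ for every $S$. It follows that, for every $\theta$,
$$e^{-2CLs-4d\Lambda}\le G(\theta)^N\le\binom Ld\prod_{i\in B(\theta)}e^{-k(u_i(\theta))}.$$
This proves (20). In particular, $u_i(\theta)\neq0$ for $i\in B(\theta)$.

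*Step 3: a scalar inequality.* For $\gamma\ge0$ and $u\ne0$, we claim that
$$\log(\gamma+\tau_0^2)+\frac{u^2}{\gamma+\tau^2}\ge1+2\rho(u)-C\Lambda k(u). \tag{21}$$
The function $\log\frac{\gamma+\tau^2}{\gamma+\tau_0^2}$ is convex in $\omega=\tau^2/(\gamma+\tau^2)\in(0,1]$ and vanishes at $\omega=0$. By (16), it is at most $3\Lambda\omega$. With $\zeta=u^2/(\gamma+\tau^2)$, the left side of (21) is therefore at least
$$\log u^2+\zeta-\log\zeta-3\Lambda\omega.$$
If $|u|\le s$, this is at least $\log u^2+1-3\Lambda$. If $|u|>s$, then $3\Lambda\omega\le\zeta s^2/(2u^2)$ for small $\varepsilon$, and minimizing over $\zeta$ gives at least $\log u^2+1-s^2/u^2$. Since $\log u^2=2\rho(u)-2k(u)$, both cases give (21).

*Step 4: bounds on the cost.* Recall that
$$y^T\Sigma_y^{-1}y=\min_{u}\Big\{\|y-\Phi u\|^2/\sigma^2+\sum_iu_i^2/\gamma_i\Big\},$$
where $u_i=0$ is required when $\gamma_i=0$. The minimum is attained at $\hat x(\gamma)$.

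Put $r(\gamma)=\Phi^+(y-\Phi\hat x(\gamma))$. Then $\hat x(\gamma)+r(\gamma)=u(\theta)$ for a unique $\theta=\theta(\gamma)$. We have $\|y-\Phi\hat x\|^2/\sigma^2\ge2\|r\|^2/\tau^2$, so the Cauchy-Schwarz inequality gives
$$y^T\Sigma_y^{-1}y\ge\frac{\|r\|^2}{\tau^2}+\sum_i\frac{u_i(\theta)^2}{\gamma_i+\tau^2}.$$
Bound $\det\Sigma_y$ from below using (16), keeping only the term $S=B(\theta)^c$ in (18). Then apply (19), (21) and (20). Since $B(\theta)$ contains the largest coordinates, $\sum_{i\in B(\theta)}\rho(u_i)\ge(1-\varepsilon)\sum_i\rho(u_i)$. Also, $\sum_i\rho(x_i)=O_P(L)$ by (9). Using (17), we obtain, uniformly in $\gamma$,
$$\mathcal C(\gamma)\ge c_L+(1-\varepsilon)H(\theta(\gamma))+\frac{\|r(\gamma)\|^2}{2\tau^2}-o_P(Lb^2), \tag{22}$$
where $c_L=\frac12\log\det(\Phi\Phi^T)+L/2+\sum_i\rho(x_i)$.

Conversely, given $\theta$, take $\gamma_i=u_i(\theta)^2+s^2-\tau^2$. Using $u(\theta)$ in the variational formula gives $y^T\Sigma_y^{-1}y\le L$. By (16) and (18),
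$$\log\det\Sigma_y\le\log\det(\Phi\Phi^T)+2\sum_i\rho(u_i(\theta))-2d\log s.$$
Hence $\inf\mathcal C\le c_L+\inf H+o_P(Lb^2)$.

Since $\inf H\le H(0)=0$, we have $\inf H\le(1-\varepsilon)\inf H$. Comparison with (22) shows that $\hat\theta=\theta(\hat\gamma)$ satisfies (12) and that $\|r(\hat\gamma)\|^2=o_P(Lb^2)$. Finally, $\hat x(\hat\gamma)-x-V\hat\theta=\Phi^+n-r(\hat\gamma)$, and (11) completes the proof. ∎

### F. Proof of Proposition 3

Let $\mathcal B$ be Lévy's Brownian motion on $\mathbb R^d$, that is, the centered Gaussian field with $\mathcal B(0)=0$ and $\mathbb E(\mathcal B(a)-\mathcal B(a'))^2=\|a-a'\|$.

**Lemma 3.** *As $d\to\infty$, $\ d^{-1/2}\,\mathbb E\max_{\|a\|=1}\mathcal B(a)\to g_*:=(27/2)^{1/4}$.*

*Proof:* We use [17, Theorem 1] in the following form. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $X$ be the centered Gaussian field on the unit sphere with covariance $\xi(a^Ta')$. Then
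$$\frac{\mathbb E\max X}{\sqrt d}\to\inf_\phi\frac12\left[\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq\right], \tag{23}$$
where $\phi$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$. (In the notation of [17], $\phi(q)=L-\int_0^q\alpha$. By rotation invariance, the linear term of $\xi$ acts as an external field with $h^2=\xi'(0)$.)

Take $\xi(q)=1-\sqrt{1-q}$, whose Taylor coefficients are positive. On the sphere, $\mathcal B$ has the same increments as $2^{-1/4}X$. Let $\xi_j$ be the Taylor polynomial of degree $j$. The field with covariance $\xi-\xi_j$ has squared increments at most $\min\{4(1-\xi_j(1)),\sqrt2\|a-a'\|\}$. By Dudley's inequality, its expected maximum divided by $\sqrt d$ tends to zero as $j\to\infty$, uniformly in $d$. It thus suffices to show that the value of (23) for $\xi_j$ tends to $3^{3/4}$.

Let $\bar\xi(q)=\xi''(\max(q,2/3))$, where $\xi''(q)=\frac14(1-q)^{-3/2}$. The function $\xi'$ is convex, and its tangent at $2/3$ is $q\mapsto q\,\xi''(2/3)$. For nonincreasing $\phi$, integration by parts therefore gives
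$$\xi'(0)\phi(0)+\int_0^{2/3}\xi''\phi\ \ge\ \int_0^{2/3}\bar\xi\phi,$$
with equality when $\phi$ is constant on $[0,2/3]$.

Fix a small $\eta>0$. For large $j$, $\xi_j''\ge(1-\eta)\xi''$ on $[0,1-\eta]$. By the arithmetic-geometric mean inequality, the value for $\xi_j$ is then at least $(1-\eta)\int_0^{1-\eta}\bar\xi^{1/2}$.

For the upper bound, use the concave function $\phi=\bar\xi^{-1/2}+\eta$, let $\eta\to0$ at fixed $j$, and use $\xi_j''\le\xi''$. The value is at most
$$\int_0^1\bar\xi^{1/2}=3^{-1/4}+2\cdot3^{-1/4}=3^{3/4}.$$
The two bounds agree in the limit. ∎

*Step 1: the mean.* Let $\hat f(\omega)=\mathbb Ee^{-\bar\gamma\omega^2/2}$, so that $\int_0^\infty\omega\hat f(\omega)\,d\omega=\lambda$. From the identity $\rho(u)-\rho(0)=\int_0^\infty(1-\cos\omega u)e^{-s\omega}\,d\omega/\omega$, we get $\mathbb EH(\theta)=L\mu(\|\theta\|)$, where
$$\mu(r)=\int_0^\infty\hat f(\omega)\big(1-e^{-r^2\omega^2/2}\big)e^{-s\omega}\frac{d\omega}\omega.$$
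On any fixed bounded interval, $cr^2\le\mu(r)\le\lambda r^2/2$. By dominated convergence and monotonicity in $t$,
$$\mu(bt)/b^2\to\lambda t^2/2\quad\text{uniformly for bounded }t. \tag{24}$$

*Step 2: the increments.* The set $\{u:|\log|1+1/u||>t\}$ has Lebesgue measure $2/\sinh t$. Hence, for integers $j\ge2$,
$$\int\big|\log|u+h|-\log|u|\big|^jdu=4\,j!\,|h|\sum_{m\text{ odd}}m^{-j}\le\frac{\pi^2}2\,j!\,|h|,$$
with equality at $j=2$. The function $\rho$ is the convolution of $\log|\cdot|$ with the Cauchy density of scale $s$, so it obeys the same upper bound.

Put $D=\rho(x_1+v_1^T\theta)-\rho(x_1+v_1^T\theta')$. Integrating first over $x_1$ gives
$$\mathbb E|D|^j\le\frac{j!}2\,\kappa\|\theta-\theta'\|,\qquad \kappa=\pi^2\sqrt{2/\pi}\,f(0). \tag{25}$$
The constant $\kappa$ is sharp at scale $b$. For $\theta=ba$ and $\theta'=ba'$, we claim that
$$\operatorname{Var}(D)/b-\kappa\|a-a'\|\to0\quad\text{uniformly for }\|a\|,\|a'\|\le T, \tag{26}$$
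for each fixed $T$.

To see this, note that the law of $(v_1^Ta,v_1^Ta')$ depends only on a $2\times2$ Gram matrix. Along a subsequence, we may therefore realize this pair so that it converges almost surely and in $L^2$ to a pair $(G_1,G_2)$. Substitute $x_1=bu$. Since $s/b\to0$, the function $D$ converges in $L^2(du)$ to $\log|u+G_1|-\log|u+G_2|$, while $f(bu)\to f(0)$ boundedly. The integral of $D^2f(bu)$ is at most $\pi^2f(0)|v_1^T(a-a')|$, which is uniformly integrable. This gives the limit of $\mathbb ED^2/b$. Also $(\mathbb ED)^2=O(b^4)$ by Step 1, and (26) follows.

*Step 3: chaining.* Let $Z=H-\mathbb EH$. By (25) and Bernstein's inequality, the expected maximum of $m\ge2$ absolute increments of $Z$, each over a distance at most $\eta$, is at most $C(\sqrt{L\eta\log m}+\log m)$.

Chain along nets of the ball of radius $R$ with meshes $\eta_j=2^{-j}\eta$ and sizes at most $(3R/\eta_j)^d$. Stop when $\eta_j\le\varepsilon^2$. The remaining increment is at most $(\sqrt L\|V\|+L)\varepsilon^2/s$, by the Lipschitz bound on $\rho$. For $\varepsilon^2\le\eta\le R$ and bounded $R$, we obtain
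$$\mathbb E\sup_{\substack{\|\theta\|,\|\theta'\|\le R\\ \|\theta-\theta'\|\le\eta}}|Z(\theta)-Z(\theta')|\le CL\Big(\sqrt{\varepsilon\eta\log(3R/\eta)}+\varepsilon\Lambda^2\Big). \tag{27}$$

*Step 4: localization.* Slabs in $\mathbb R^{d+1}$ have VC dimension $O(d)$. Hence, w.h.p., for all $\theta\ne0$ and $t>0$, the fraction of indices with $|x_i+v_i^T\theta|\le t$ is at most $t/\|\theta\|+C\sqrt\varepsilon$. For a fixed $R_0$ and all $\|\theta\|\ge R_0$, it follows that
$$\frac1L\sum_i\rho(x_i+v_i^T\theta)\ge\rho(R_0)-\int_0^{R_0}\Big(\frac t{R_0}+C\sqrt\varepsilon\Big)\rho'(t)\,dt\ge\log R_0-1-o(1).$$
By (9), $\sum_i\rho(x_i)\le CL$ w.h.p. So we can choose $R_0$ such that, w.h.p., $H\ge L$ outside the ball of radius $R_0$.

Next, let $T$ be large and consider a shell $R\le\|\theta\|\le2R$ with $R=2^jTb\le R_0$. There $\mathbb EH\ge cLR^2$. By (27) and Markov's inequality, the probability that $H\le Lb^2$ somewhere on the shell is at most $C\sqrt{\varepsilon R}/R^2=C(2^jT)^{-3/2}$. Summing over $j$, and using (12) and $H(0)=0$, gives
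$$\Pr(\|\hat\theta\|>Tb)\le CT^{-3/2}+o(1). \tag{28}$$

*Step 5: Gaussian comparison.* Put $Y(a)=-Z(ba)/(Lb^2)$. On the ball of radius $T$, (27) bounds the expected modulus of continuity of $Y$ at a fixed distance $\eta$ by
$$C\sqrt{\eta\log(3T/\eta)}+o(1). \tag{29}$$
We show that, for each $t\in(0,T]$,
$$\max_{\|a\|=t}Y(a)\to g_*\sqrt{\kappa t}\quad\text{in probability}. \tag{30}$$

Let $\mathcal M$ be an $\eta$-net of this sphere with $|\mathcal M|\le(3T/\eta)^d$. We apply Lindeberg's method to a soft maximum, as in [23]. For fixed $\zeta>0$ and $u\in\mathbb R^{\mathcal M}$, let
$$F(u)=\frac1{\zeta d}\log\sum_{a\in\mathcal M}e^{\zeta du_a},\qquad\text{so that}\qquad 0\le F(u)-\max_au_a\le\frac{\log(3T/\eta)}\zeta.$$
Let $\langle\cdot\rangle_u$ denote the average over $\mathcal M$ with weights proportional to $e^{\zeta du_a}$.

Write $Y=\sum_iU_i/(Lb^2)$ with i.i.d. centered vectors $U_i$. By (25), $\mathbb E|U_i(a)|^6\le Cb$ and $\mathbb Ee^{|U_i(a)|/2}\le C$. Centered Gaussian vectors with the same covariance obey the same bounds. Let $U$ be a vector of either kind, and let $\varphi$ be a test function with three bounded derivatives.

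Put $u'=u+rU/(Lb^2)$ for $r\in[0,1]$. Since $d/(Lb^2)=b$, the third derivative of $\varphi(F(u'))$ in $r$ is bounded in absolute value by
$$\frac{Cd^2}{(Lb^2)^3}\big\langle|U|^3\big\rangle_{u'}\le\frac CL\big\langle|U|^3e^{\zeta b|U|}\big\rangle_u\big\langle e^{\zeta b|U|}\big\rangle_u.$$
Here we applied Jensen's inequality to the normalizing factor. If $u$ is independent of $U$, Hölder's inequality bounds the expectation of the right side by $C\sqrt b/L$. Replacing the $U_i$ by Gaussian vectors one at a time gives
$$\mathbb E\varphi(F(Y))-\mathbb E\varphi(F(\tilde Y))=O(\sqrt b),$$
where $\tilde Y$ is centered Gaussian with the covariance of $Y$.

By (26), the squared increments of $\tilde Y$ and of $\sqrt{\kappa/d}\,\mathcal B$ differ by at most some $\Delta=o(1/d)$. The quantitative Sudakov-Fernique inequality [24] states that their expected maxima over $\mathcal M$ then differ by at most $\sqrt{\Delta\log|\mathcal M|}=o(1)$. Moreover, $\max_{\mathcal M}\tilde Y$ has variance at most $C/d$.

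The field $\mathcal B/\sqrt d$ also obeys (29), by Gaussian chaining. By Lemma 3 and scaling, $F(\tilde Y)$ therefore lies w.h.p. within
$$C\sqrt{\eta\log(3T/\eta)}+\log(3T/\eta)/\zeta$$
of $g_*\sqrt{\kappa t}$. Taking $\varphi$ to be a smooth cutoff shows that $F(Y)$ lies w.h.p. within twice this distance. We let $\zeta\to\infty$ and then $\eta\to0$, using (29) to pass from the net to the sphere. This proves (30).

*Step 6: the radius.* By (29), the convergence in (30) is uniform for $t\in[0,T]$. Together with (24), this gives
$$\sup_{0\le t\le T}\left|\min_{\|\theta\|=bt}\frac{H(\theta)}{Lb^2}-\Big(\frac{\lambda t^2}2-g_*\sqrt{\kappa t}\Big)\right|\to0\quad\text{in probability}.$$
The limiting function has a unique minimizer $t_*$, given by $t_*^3=g_*^2\kappa/(4\lambda^2)$. By (12) and (28), with $T$ arbitrarily large, $\|\hat\theta\|/b\to t_*$ in probability. Since $g_*^2\kappa=(3\pi)^{3/2}f(0)$, we have $t_*^2=3\pi(f(0)/4\lambda^2)^{2/3}$. ∎

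## References

[1] R. Prasad and C. R. Murthy, "Cramér-Rao-type bounds for sparse Bayesian learning," *IEEE Trans. Signal Process.*, 2013; arXiv:1202.1119.

[2] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, 2001.

[3] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, 2004.

[4] R. Gribonval, V. Cevher, and M. E. Davies, "Compressible distributions for high-dimensional statistics," *IEEE Trans. Inf. Theory*, 2012.

[5] C. C. Yee and Y. F. Atchadé, "On the sparse Bayesian learning of linear models," arXiv:1502.03416.

[6] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930.

[7] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560.

[8] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

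[9] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[10] D. Donoho and A. Montanari, "High dimensional robust M-estimation: Asymptotic variance via approximate message passing," *Probab. Theory Related Fields*, 2016.

[11] P. J. Huber, "Robust regression: Asymptotics, conjectures and Monte Carlo," *Ann. Statist.*, 1973.

[12] P. J. Bickel, "One-step Huber estimates in the linear model," *J. Amer. Statist. Assoc.*, 1975.

[13] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, 1990.

[14] M. A. Arcones, "Distributional convergence of M-estimators under unusual rates," *Statist. Probab. Lett.*, 1994.

[15] D. Mukherjee, M. Banerjee, and Y. Ritov, "Optimal linear discriminators for the discrete choice model in growing dimensions," arXiv:1903.10063.

[16] Y. V. Fyodorov and H.-J. Sommers, "Classical particle in a box with random potential: Exploiting rotational symmetry of replicated Hamiltonian," *Nucl. Phys. B*, 2007.

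[17] W.-K. Chen and A. Sen, "Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models," *Commun. Math. Phys.*, 2017; arXiv:1512.08492.

[18] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Roy. Statist. Soc. B*, 1977.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Commun. Pure Appl. Math.*, 2009.

[22] M. Marcus and L. Lopes, "Inequalities for symmetric functions and Hermitian matrices," *Canad. J. Math.*, 1957.

[23] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213.

[24] S. Chatterjee, "An error bound in the Sudakov-Fernique inequality," arXiv:math/0510424.
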